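\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\M{\mathbb M}
\def\T{{\sf T}}\def\He{\mathrm{He}}\def\TV{\mathrm{TV}}\def\sign{\mathrm{sign}}
\def\cH{\mathcal H}\def\cB{\mathcal B}\def\cO{\mathcal O}\def\cF{\mathcal F}
\def\dist{\mathsf d}\def\one{\mathbf 1}

\begin{document}

\title{Optimal Goodness-of-Fit Tests for High Dimensional Generalized Regression and Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized regression model says that a response is stochastically increasing in one linear index of $d$ covariates. Han, Ji, Ji and Wang left open how to test it in high dimensions. For standard Gaussian covariates, this article determines the sample size required against alternatives with any fixed number of indices, at every sparsity level $s$. Up to constants it is
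\[
s\log\big(1+d^{k/(k+1)}/s\big),
\]
where $k$ is the least number of edges at which tree-shaped contractions of Hermite moments separate the alternative from the null. The same formula holds for every closed null hypothesis on a multi-index link, including a bound on the number of indices. One test attains it against all alternatives. The matching lower bound needs no condition on the link when the response takes finitely many values, and a bounded density condition otherwise. Its proof rests on a new tensorization inequality for mixtures of product measures and a multiscale bound on posterior overlaps.
\end{abstract}

\section{Introduction}

A semiparametric regression model makes few assumptions, but conclusions drawn from it still depend on them. This article asks how much data it takes to check those assumptions when the covariates may far outnumber the observations.

Our starting point is the generalized regression model of Han (1987),
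\begin{equation}\label{eq:model}
Y=D\circ\Lambda(X^\T\beta^*,\epsilon),\qquad X,\beta^*\in\R^d.
\end{equation}
The functions $D$ and $\Lambda$ are unknown and monotone, $\epsilon$ is independent of $X$, and $\beta^*$ has at most $s$ nonzero entries. The model makes two claims: one index is enough, and the response is stochastically increasing in it.

\subsection{A motivating problem}

Han, Ji, Ji and Wang (2017) fit \eqref{eq:model} by a penalized, smoothed rank correlation and analyze the estimator under a Gaussian design. Their genomic application has $n=57$ and $d=169$. To check the model, they test whether the fitted index has positive rank correlation with held-out responses. They call this a heuristic and, in their Section 5, leave the construction of a justified goodness-of-fit test open.

Positive association is compatible with non-monotone links and with additional indices, so a finer check is needed. One could estimate $\beta^*$ accurately and then use a low dimensional test. It is not clear that this much data is necessary, or that all violations are equally hard to see.

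\subsection{Existing works on model checking}

In fixed dimension there are tests of single-index structure (Stute and Zhu, 2005), of stochastic monotonicity (Lee, Linton and Whang, 2009), and of the number of indices (Li, 1991). In high dimensions, Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) test sparse generalized linear models, starting from an estimate of the coefficients. Sawaya, Uematsu and Imaizumi (2024) estimate a monotone link by deconvolution when $n\asymp d$.

Sharp results are available when the null hypothesis is the absence of signal. Detecting a linear signal of constant strength takes order $s\log(1+\sqrt d/s)$ observations (Ingster, Tsybakov and Verzelen, 2010; Carpentier et al., 2019), while estimating it takes order $s\log(1+d/s)$. The work closest in spirit to ours is Kong and Valiant (2018). They estimate the best linear prediction error from $o(d)$ observations, and meet exponents of the form $1-1/j$ when the covariance is unknown. These works do not give the sample complexity of testing \eqref{eq:model}, or of testing one multi-index model against another.

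\subsection{Overview of key results}

We let $Y$ depend on $X\sim N(0,I_d)$ through a fixed number $r$ of indices, jointly supported on at most $s$ coordinates. The link is arbitrary. To each labelled tree we attach a number by contracting Hermite moments of the link along the edges. The \emph{tree order} of an alternative is the least $k$ for which no null model reproduces the values of all trees with at most $k$ edges. Theorem \ref{thm:main} shows that the sample size needed to reject the null is of order
\begin{equation}\label{eq:rate}
n_k:=s\log\Big(1+\frac{d^{k/(k+1)}}{s}\Big),\qquad k\in\{0,1,\ldots,\infty\},
\end{equation}
for all $r\le s\le d$. Here $k/(k+1)=1$ if $k=\infty$.

Thus the detection rate $n_1$ and the estimation rate $n_\infty$ are joined by an infinite scale. Every step between them occurs in testing \eqref{eq:model}. Sparsity helps only when $s\ll d^{k/(k+1)}$. For finite $k$, the statistics that attain \eqref{eq:rate} take $O(nd)$ operations. We compute $k$ explicitly for \eqref{eq:model} and for testing the number of indices.

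The main work is the lower bound. Both hypotheses contain hidden directions, and both may be easy to distinguish from pure noise. A second moment comparison with a product measure is then of no use. We first bound the distance between two mixtures by the discrepancy between their predictions of one new observation (Theorem \ref{thm:tensor}). We then show that a direction first reached by a branch with $w$ vertices has posterior overlap at most about $d^{-w/(k+1)}$, up to a controlled fluctuation (Lemma \ref{lem:overlap}).

\subsection{Other related works}

Conditional Hermite moments of the index given the response underlie the generative exponent of Damian et al.\ (2024) and its multi-index version (Damian, Lee and Bruna, 2025). The idea that known directions expose new ones appears there and in the staircase property of Abbe, Boix-Adser\`a and Misiakiewicz (2022). Those works concern efficient recovery of the indices. Tree-indexed polynomials are familiar from message passing (Montanari and Wein, 2022).

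Rush et al.\ (2023) give low-degree lower bounds for testing between two planted models. Robins et al.\ (2009) compare mixtures of products under priors that factor over cells of the sample space. The elementary inequality \eqref{eq:cm} below is a version of the second moment argument for non-reconstruction used by Banks et al.\ (2018).

\subsection{Paper organization}

Section \ref{sec:setup} defines the problem, the tree order and the test. Section \ref{sec:examples} computes tree orders. Section \ref{sec:theory} develops the bounds and ends with the main theorem. Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\subsection{Notation}

We write $\gamma_p$ for the standard Gaussian measure on $\R^p$, $\gamma=\gamma_1$, and $e_l$ for the coordinate vectors. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and is the $L^2$ norm for functions. Constants $c,C$ never depend on $n,s,d$. The orthonormal Hermite polynomials are $h_\alpha$, and $|\alpha|=\sum_l\alpha_l$.

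The symmetric $j$-linear forms $\He_j(x)$ are defined by $e^{v^\T x-\|v\|^2/2}=\sum_j\He_j(x)[v,\ldots,v]/j!$. For $X\sim\gamma_d$, $B^\T B=I$ and $u\perp v_1,\ldots,v_j$, they satisfy
\begin{align}
\E\,\He_j(X)[v_1,\ldots,v_j]^2&\le j!\textstyle\prod_i\|v_i\|^2,\label{eq:H1}\\
\E\{\He_j(X)[v_1,\ldots,v_j]\mid B^\T X\}&=\He_j(B^\T X)[B^\T v_1,\ldots,B^\T v_j],\label{eq:H2}\\
\He_{j+1}(x)[v_1,\ldots,v_j,u]&=\He_j(x)[v_1,\ldots,v_j]\,u^\T x.\label{eq:H3}
\end{align}
We also use hypercontractivity: $\|f\|_{L^p(\gamma_d)}\le(p-1)^{j/2}\|f\|$ for $p\ge2$ and polynomials $f$ of degree $j$. See Janson (1997) for these facts.

\section{Problem setup and methods}\label{sec:setup}

After a fixed increasing transformation we may take $Y\in[0,1]$. Fix $r\ge1$. A \emph{link law} is the law $K$ of a pair $(Z,Y)\in\R^r\times[0,1]$ with $Z\sim\gamma_r$. Link laws form a weakly compact set, and include models with fewer than $r$ indices. For $r\le s\le d$, let $\cB$ be the set of $d\times r$ matrices with orthonormal columns and at most $s$ nonzero rows. We assume throughout:
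\begin{itemize}
\item[] {\bf (A1).} The data are $n$ independent copies of $(X,Y)\sim P_{K,B}$ for some $B\in\cB$. This means that $X\sim\gamma_d$, $(B^\T X,Y)\sim K$, and $Y$ depends on $X$ only through $B^\T X$.
\end{itemize}

For an $r\times r$ matrix $R$ of operator norm at most one, let $K^R$ be the law of $(RZ+(I-RR^\T)^{1/2}Z',Y)$, with $Z'\sim\gamma_r$ independent. Let $\cO(K)$ be the compact set of all such laws. A \emph{null class} $\cH$ is a nonempty weakly closed set of link laws, invariant under $H\mapsto H^R$ for orthogonal $R$. For $K\notin\cH$, let $n^*(K,\cH;s,d)$ be the least $n$ at which some test of
\[
\{P_{H,B}:H\in\cH,\ B\in\cB\}\quad\text{against}\quad\{P_{K,B}:B\in\cB\}
\]
has both worst-case error probabilities at most $1/4$.

Our first example is the class $\cH_{\rm GR}$ of laws under which $Y$ depends on $Z$ only through some $e^\T Z$, $\|e\|=1$, and is stochastically nondecreasing in it. This is \eqref{eq:model} with monotonicity read in the weak sense. The class is closed. Indeed, weak convergence of link laws implies weak $L^2(\gamma_r)$ convergence of $\E[g(Y)\mid Z=\cdot\,]$ for continuous $g$, and the nondecreasing functions of $z_1$ form a closed convex cone. Our second example is the class $\cH_{r_0}$ of laws with at most $r_0$ indices. It consists of all $K^R$ with $R$ an orthogonal projection of rank $r_0$, so it is compact.

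For integers $j,\lambda\ge0$ define
\[
T_{j,\lambda}(K):=\E[Y^\lambda\He_j(Z)].
\]
These tensors are continuous in $K$. They determine $K$, since $(Z,Y)$ has a finite moment generating function.

A \emph{tree} $\tau$ is a finite tree with an integer label $\lambda\ge0$ at each vertex. Its \emph{value} $\tau(K)$ is obtained by placing $T_{j,\lambda}(K)$ at each vertex of degree $j$ and label $\lambda$, and contracting along all edges. A \emph{branch} $b$ is a rooted tree with an extra free edge at its root; $|b|$ is its number of vertices. Its contraction is a vector. If the root has label $\lambda$ and its children carry the branches $b_1,\ldots,b_j$, then for a branch and a tree respectively,
\begin{equation}\label{eq:rec}
v_b=T_{j+1,\lambda}[v_{b_1},\ldots,v_{b_j},\,\cdot\,]\in\R^r,\qquad
\tau=T_{j,\lambda}[v_{b_1},\ldots,v_{b_j}].
\end{equation}
For instance, a one-vertex branch gives $\E[Y^\lambda Z]$. Tree values are invariant under rotations of $Z$. Note that $v_b^\T v_{b'}$ is the value of a tree with $|b|+|b'|-1$ edges.

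\begin{definition}
Let $k(K,H)$ be the least number of edges of a tree with $\tau(K)\ne\tau(H)$, or $\infty$ if there is none. The \emph{tree order} is $k(K,\cH):=\max_{H\in\cH}k(K,H)$.
\end{definition}
The maximum is attained, because the sets $\{H\in\cH:k(K,H)\ge j\}$ are compact and nested.

To estimate $\tau(K)$, root the tree anywhere and split the data into equal folds, one for each vertex. Going from the leaves to the root, compute
\begin{equation}\label{eq:est}
\hat v_b=\mathrm{soft}\Big(\mathrm{ave}\ Y_i^\lambda\He_{j+1}(X_i)[\hat v_{b_1},\ldots,\hat v_{b_j},\,\cdot\,]\Big)\in\R^d,\qquad
\hat\tau=\mathrm{ave}\ Y_i^\lambda\He_j(X_i)[\hat v_{b_1},\ldots,\hat v_{b_j}].
\end{equation}
Each average is over the fold of the current vertex, and ``soft'' is coordinatewise soft thresholding at level $\eta/\sqrt s$. For a fixed tree this takes $O(nd)$ operations. The vector $\hat v_b$ may be nearly orthogonal to every index. We only need $B^\T\hat v_b\approx v_b$ and a bound on $\|\hat v_b\|$.

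Alternatives of infinite order need another statistic. Metrize weak convergence by $\dist(K,K')=\sum_i2^{-i}|\int\varphi_i\,d(K-K')|$, where the $\varphi_i$ are $1$-Lipschitz and bounded by one. Let $\hat K_A$ be the empirical law of the pairs $(A^\T X_i,Y_i)$, and put
\[
\hat W:=\min_{H\in\cH}\Big\{\min_{A\in\cB}\dist(\hat K_A,H)+\max_{A\in\cB}\dist(\hat K_A,\cO(H))\Big\}.
\]

Our test $\Psi$ combines subtests indexed by $k\in\{0,1,\ldots,\infty\}$ and $i\ge1$.
\begin{itemize}
\item For $k<\infty$, estimate all trees with at most $k$ edges and labels at most $i$. Reject if no $H\in\cH$ has $|\tau(H)-\hat\tau|\le1/i$ for all of them.
\item For $k=\infty$, reject if $\hat W>1/i$.
\end{itemize}
Subtest $(k,i)$ is run only if $n\ge C_{k,i}n_k$, and $\Psi$ rejects if any subtest does. The constants are fixed in Section \ref{sec:upper}. The test does not depend on the alternative.

\section{Examples}\label{sec:examples}

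Write $V_w:=\mathrm{span}\{v_b(K):|b|\le w\}$. The space $V_1$ is spanned by the inverse regression curve $\E[Z\mid Y]$. Minima over empty sets are $\infty$.

\begin{proposition}\label{prop:GR}
If $V_1=\{0\}$, then $k(K,\cH_{\rm GR})=\infty$. Otherwise take a unit vector $e\in V_1$ and set $U=e^\T Z$, $W=Z-Ue$. Let $k_1$ be the least $j$ such that no stochastically monotone law on $\R\times[0,1]$ with first marginal $\gamma$, increasing or decreasing, reproduces $\E[Y^\lambda U^i]$ for all $\lambda$ and all $i\le j$. Let $a\ge0$ be the least integer with $\E[U^aW\mid Y]\not\equiv0$. Then
\[
k(K,\cH_{\rm GR})=\min\{k_1,\,2a+1\}.
\]
\end{proposition}

The two terms measure the cost of refuting monotonicity and of finding a second index.

\begin{proposition}\label{prop:dim}
We have $k(K,\cH_{r_0})=2w-1$, where $w$ is the least integer with $\dim V_w>r_0$.
\end{proposition}

\begin{example}\label{ex}
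Let $Y$ be binary with $p(z)=\P(Y=1\mid Z=z)$. The last column follows from Theorem \ref{thm:main}.
\begin{center}
\begin{tabular}{llll}
\hline
Null & $p(z)$ & Tree order & Order of $n^*$ for $s=d$\\\hline
$\cH_{\rm GR}$ & $\one(0<z_1<1)$ & $2$ & $d^{2/3}$\\
$\cH_{\rm GR}$ & $\frac12+\frac14\sign(z_1)+\frac14\sign(z_1z_2)$ & $3$ & $d^{3/4}$\\
$\cH_{\rm GR}$ & $\one(|z_1|>1)$ & $\infty$ & $d$\\
$\cH_{r-1}$ & $\frac12+\frac1{2r}\sum_{l\le r}\sign(z_1\cdots z_l)$ & $2^r-1$ & $d^{1-2^{-r}}$\\\hline
\end{tabular}
\end{center}
Against $\cH_{\rm GR}$, order $1$ occurs whenever $\dim V_1\ge2$, and every integer order $k\ge2$ occurs with a binary response.
\end{example}

\section{Theory}\label{sec:theory}

We first control the test statistics, then develop the lower bound, and finally combine the two.

\subsection{Stochastic error}\label{sec:upper}

\begin{lemma}\label{lem:tree}
For $k<\infty$ and $\varepsilon,\delta>0$ there are $\eta,C>0$, depending only on $(r,k,\varepsilon,\delta)$, with the following property. If $\tau$ has at most $k$ edges and $n\ge Cn_k$, then $P_{K,B}(|\hat\tau-\tau(K)|>\varepsilon)\le\delta$ for all $K$ and $B$.
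\end{lemma}

\begin{lemma}\label{lem:scan}
Under $P_{K,B}$ there is a random variable $\Xi\ge0$ with $\E\Xi\le C_r\sqrt{n_\infty/n}$ such that $\hat W\le2\Xi$ if $K\in\cH$, and $\hat W\ge\varepsilon_K-2\Xi$ otherwise. Here $\varepsilon_K>0$ depends only on $K$ and $\cH$.
\end{lemma}

Given a level $\alpha_0$, fix positive numbers $\delta_{k,i}$ with sum at most $\alpha_0$. Choose $C_{k,i}$, and the threshold of each subtest, so that with probability $1-\delta_{k,i}$ all its tree estimates are accurate to $1/i$, or $2\Xi\le1/i$ if $k=\infty$. By enlarging these constants we can arrange that finitely many subtests are run for each $n$.

\subsection{Lower bound}

\subsubsection{A general framework for mixtures}

Let $p^0_\theta,p^1_\theta$ be two jointly measurable families of probability densities with respect to a measure $Q$, and let $\theta$ have an arbitrary prior. Put $p^t_\theta=(1-t)p^0_\theta+tp^1_\theta$. Let $\M_t^m$ be the law of $m$ observations that, given $\theta$, are independent with density $p^t_\theta$. With $\langle\cdot\rangle$ the posterior mean given these observations, define
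\[
\Delta_m(t):=\E\int\frac{(\langle p^1_\theta\rangle-\langle p^0_\theta\rangle)^2}{\langle p^1_\theta\rangle+\langle p^0_\theta\rangle}\,dQ,\qquad 0/0:=0.
\]

\begin{theorem}\label{thm:tensor}
Let $\Delta=\sup\{\Delta_m(t):0<t<1,\ m<2n\}$. Then $\TV(\M_0^n,\M_1^n)\le\pi\sqrt{n\Delta}$.
\end{theorem}

Changing one observation at a time would cost a factor $n$. The theorem gives the factor $\sqrt n$ of independent observations, with no assumption on the prior.

\subsubsection{Analysis of index models}

Call a link law with response marginal $\nu$ \emph{bounded} if it has a bounded density with respect to $\gamma_r\otimes\nu$. Every law with a finitely valued response is bounded, by $1/\min_y\nu(\{y\})$. So is any regression with a bounded regression function and additive Cauchy, Laplace or logistic noise.

Take $r$ disjoint blocks of $\lfloor d/r\rfloor$ coordinates. Our prior draws the $l$-th column $\beta_l$ of $B$ independently within block $l$. It has a uniform support of size $\lfloor s/r\rfloor$, entries of equal magnitude, and independent random signs. The function $(s,u)\mapsto s\log(1+u/s)$ is increasing and homogeneous of degree one, so passing to a block reduces $n_k$ by at most a factor $2r$. \emph{In this subsection and its proofs, $s$ and $d$ denote the values within one block.}

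We need a slightly larger class of models. For any probability space of responses with measure $\nu$, a \emph{kernel} is a function $\ell(z,y)\ge0$ with $\int\ell(z,y)\,d\gamma_r(z)=1$ for all $y$. Given $B$, an observation has density $\ell_B(x,y):=\ell(B^\T x,y)$ with respect to $Q=\gamma_{rd}\otimes\nu$. Let $\M^n_\ell$ be the resulting mixture, and expand $\ell=\sum_\alpha\zeta_\alpha(y)h_\alpha(z)$. For a link law, $\zeta_\alpha(Y)=\E[h_\alpha(Z)\mid Y]$. Fix $1\le k<\infty$.

The first lemma treats a single index. It lets us replace any bounded kernel by a strictly positive one, one coordinate at a time.

\begin{lemma}\label{lem:one}
Let $r=1$. Suppose the kernels $\ell_0,\ell_1$ satisfy $\|\ell_0\|^2,\|\ell_1\|^2\le M$ and share the coefficients $\zeta_j$, $j<k$, with $\|\zeta_j\|_{L^{2k}(\nu)}\le M$. Then $\TV(\M^n_{\ell_0},\M^n_{\ell_1})\le C\sqrt{n/n_k}$, where $C$ depends only on $k$ and $M$.
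\end{lemma}

\begin{lemma}\label{lem:pos}
For every bounded kernel $\ell$ there is a kernel $c\le\tilde\ell\le C$ that has the same $\zeta_\alpha$ for $|\alpha|<k$ and satisfies $\TV(\M^n_\ell,\M^n_{\tilde\ell})\le C\sqrt{n/n_k}$.
\end{lemma}

Next we translate equality of tree values into equality of coefficients.

\begin{lemma}\label{lem:align}
Suppose $k(K,H)\ge k$. After rotating $K$ and $H$, there are weights $1\le w_1\le\cdots\le w_r\le(k+1)/2$ such that, with $w(\alpha)=\sum_l\alpha_lw_l$:
\begin{itemize}
\item[(i)] $K$ and $H$ have the same $\zeta_\alpha$ whenever $w(\alpha)<k$;
\item[(ii)] both have $\zeta_\alpha=0$ whenever $\alpha_l\ge1$ and $w(\alpha)<2w_l-1$ for some $l$.
\end{itemize}
\end{lemma}

Property (ii) limits how well each direction can be learned. Let $B,B'$ be independent draws from the posterior given $m$ observations, let $\langle\cdot\rangle_m$ average over them, and put $q_l=\beta_l^\T\beta_l'$. Define
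\[
N(u):=s\log(1+ud/s),\qquad \rho:=d^{-1/(k+1)},\qquad N_l:=N(\rho^{w_l}),\qquad \tilde q_l:=(|q_l|-\rho^{w_l})_+ .
\]
Then $n_k=N(\rho)$. Since $N$ is concave with $N(0)=0$,
\begin{equation}\label{eq:N}
\log2\le n_k\le\rho^{-k},\qquad n_k\rho^{w_l-1}\le N_l.
\end{equation}

\begin{lemma}\label{lem:overlap}
Suppose the kernel $\ell$ satisfies $0<c_0\le\ell\le M$ and property (ii). There are $c,C$ depending only on $(r,k,c_0,M)$ such that, under $\M^m_\ell$ with $m\le cn_k$,
\[
\E\big\langle\exp\{c(N_l\tilde q_l+n_k\tilde q_l^2)\}\big\rangle_m\le C,\qquad l=1,\ldots,r.
\]
\end{lemma}

Together with Theorem \ref{thm:tensor}, these lemmas give the following comparison.

\begin{proposition}\label{prop:lower}
Let $K,H$ be bounded link laws with $k(K,H)\ge k$, where $1\le k\le\infty$. After suitable rotations, their mixtures satisfy $\TV(\M^n_K,\M^n_H)\le C\sqrt{n/n_k}$.
\end{proposition}

\subsection{Main results}

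For the lower bound we use one more assumption.
\begin{itemize}
\item[] {\bf (A2).} Either the response takes finitely many values under $K$, or $K$ is bounded and $k(K,\cH)$ is attained by a bounded $H\in\cH$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\cH$ be any null class, let $K\notin\cH$, and let $k=k(K,\cH)$.
\begin{itemize}
\item[(1)] The test $\Psi$ has size at most $\alpha_0$ for all $n,s,d$. For each $\delta>0$ there is $C=C(K,\cH,\alpha_0,\delta)$ such that $\Psi$ has power at least $1-\delta$ against every $P_{K,B}$, $B\in\cB$, once $n\ge Cn_k$.
\item[(2)] Under {\bf (A2)}, there are $c,C>0$ depending only on $K$ and $\cH$ such that, for all $r\le s\le d$,
\[
c\,s\log\Big(1+\frac{d^{k/(k+1)}}s\Big)\le n^*(K,\cH;s,d)\le C\,s\log\Big(1+\frac{d^{k/(k+1)}}s\Big).
\]
\end{itemize}
\end{theorem}

\section{Discussions}\label{sec:disc}

For binary and ordinal responses, Theorem \ref{thm:main} covers every link, including discontinuous and noiseless ones. For other responses and bounded $K$, Assumption {\bf (A2)} holds for $\cH_{r_0}$, because the maximizer found in the proof of Proposition \ref{prop:dim} is a marginal of $K$. It also holds for the closed class of generalized regression laws with density at most a given $M$. We do not claim the lower bound for unbounded laws.

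There are three further limitations. First, the design is standard Gaussian and an upper bound $s$ on the sparsity is known. A known covariance can be whitened away when $s=d$. With unknown covariance the lower bound remains valid but need not be sharp. Second, the constants depend on the alternative, so we do not obtain separation rates for alternatives approaching the null, and we have not tuned $\Psi$ for small samples. Third, $\hat W$ requires an exhaustive search, and we make no claim of computational efficiency when $k=\infty$.

\appendix
\section{Proofs}

We use the fact that a tree with $p$ vertices has a \emph{centroid}: a vertex all of whose branches have at most $p/2$ vertices. We also use the following observation.
\begin{equation}\label{eq:gram}
\text{If }k(K,H)\ge j,\text{ then after rotating }H,\ \ v_b(H)=v_b(K)\text{ for all }|b|\le j/2 .
\end{equation}
Indeed, the two families of vectors have the same Gram matrix.

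\subsection{Proof of Proposition \ref{prop:GR}}

If $V_1=\{0\}$, every tree with an edge has a leaf and hence value zero. So $K$ has the same tree values as $\gamma_r\otimes\nu\in\cH_{\rm GR}$.

Otherwise put $k'=\min\{k_1,2a+1\}\ge1$. For finite $j\le k'$, take a monotone law that reproduces $\E[Y^\lambda U^i]$ for $i<j$. Place it along $e$, with independent remaining coordinates, to get $H\in\cH_{\rm GR}$. A tree with fewer than $j$ edges has all degrees below $j$ and at most $2a+1$ vertices. Rooted at a centroid, each nonroot vertex has fewer than $a$ children. By \eqref{eq:rec}, \eqref{eq:H3} and induction, each branch vector is a multiple of $e$ and is the same under $K$ and $H$. So the tree values agree, and $k(K,\cH_{\rm GR})\ge k'$.

Conversely, suppose $k'<\infty$ and $k(K,H)\ge k'+1$ for some $H\in\cH_{\rm GR}$. Rotate $H$ as in \eqref{eq:gram}. Then $e$ is the same combination of one-vertex branch vectors under both laws, so the index of $H$ is $\pm e$. Comparing stars shows that $T_{j,\lambda}[e,\ldots,e]$ agrees for $j\le k'$. Hence $k_1>k'$ and $k'=2a+1$. The vector $T_{a+1,\lambda}[e,\ldots,e,\cdot\,]$ is a combination of branch vectors with $a+1=(k'+1)/2$ vertices. It is therefore the same under both laws, and so is parallel to $e$. But under $K$ its component orthogonal to $e$ is $\E[Y^\lambda U^aW]$, which is nonzero for some $\lambda$. \qed

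\subsection{Proof of Proposition \ref{prop:dim}}

If $w<\infty$, the Gram matrix of $\{v_b(K):|b|\le w\}$ has rank above $r_0$. This is impossible under $\cH_{r_0}$, so the order is at most $2w-1$. For the converse let $R$ project onto $V_{w-1}$, with $V_0=\{0\}$, and put $H=K^R\in\cH_{r_0}$. Then $T_{j,\lambda}(H)=R^{\otimes j}T_{j,\lambda}(K)$. By induction, $v_b(H)=v_b(K)$ for $|b|\le w-1$. Rooting at a centroid shows that all trees with at most $2w-2$ edges agree. \qed

\subsection{Verification of Example \ref{ex}}

In the first row, $V_1=\R e_1$ and $a=\infty$. Among binary laws with a given mean, $|\E[YZ_1]|$ is maximized by a threshold. A mixture of a threshold and a constant thus matches the moments of orders $0$ and $1$. If $0\le p'\le1$ also matches order $2$, then $\int(p-p')z(1-z)\,d\gamma=0$. The integrand is nonnegative, so $p'=p$, which is not monotone. Hence $k_1=2$.

In the second row, $V_1=\R e_1$, $k_1=\infty$ and $a=1$. In the third, $V_1=\{0\}$.

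In the fourth row, a nonzero coefficient with $\alpha_l\ge1$ has $\alpha_1,\ldots,\alpha_l\ge1$. Also $T_{l,1}[e_1,\ldots,e_{l-1},\cdot\,]$ is a nonzero multiple of $e_l$. Since $1+\sum_{j<l}2^{j-1}=2^{l-1}$, induction gives $V_w=\mathrm{span}\{e_l:2^{l-1}\le w\}$. Now apply Proposition \ref{prop:dim}.

If $\dim V_1\ge2$, then $a=0$. Finally, fix $k\ge2$. Choose $\psi(z)=P(z)e^{-z^2}$, with $P$ a polynomial, such that $|\psi|\le1/4$ and $\psi$ is orthogonal in $L^2(\gamma)$ to $1,\ldots,z^{k-1}$ but not to $z^k$. Let $p_\delta=\frac12+\delta\,\sign+\psi$ with $0<\delta<1/4$. The monotone function $\frac12+\delta\,\sign$ matches its moments below order $k$. Suppose monotone functions matched through order $k$ along a sequence $\delta\to0$. A weak limit would be monotone and orthogonal to $z$, hence equal to $\frac12$. This contradicts $\int z^k\psi\,d\gamma\ne0$. So $k_1=k$ for small $\delta$. \qed

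\subsection{Proof of Lemma \ref{lem:tree}}

The case $k=0$ concerns a sample mean, so assume $k\ge1$. We may let $n$ denote the size of one fold.

Fix a nonroot vertex and condition on the vectors $u_1,\ldots,u_j$ computed at its children. Let $V$ be the average in \eqref{eq:est}, $\hat v=\mathrm{soft}(V)$, and $\sigma^2=(j+1)!\prod_i\|u_i\|^2$. By \eqref{eq:H2}, $\E V=B\mu$ with $\mu=T_{j+1,\lambda}[B^\T u_1,\ldots,B^\T u_j,\cdot\,]$. Let $\Pi$ project onto the span of the $u_i$ and the columns of $B$. By \eqref{eq:H1},
\[
\|\mu\|\le\sigma,\qquad \E\|\Pi(V-\E V)\|^2\le(r+k)\sigma^2/n.
\]
By \eqref{eq:H3}, given the pairs $(\Pi X_i,Y_i)$, the vector $(I-\Pi)V$ is centered Gaussian. Its coordinate variances are at most $\omega^2=n^{-2}\sum_i\He_j(X_i)[u_1,\ldots,u_j]^2$, and $\E\omega^2\le\sigma^2/n$.

For $G\sim N(0,\omega^2)$ we have $\E(|G|-t)_+^2\le\omega^2e^{-t^2/(2\omega^2)}$. Soft thresholding is $1$-Lipschitz. It changes $B^\T V$ by at most $\eta$, because $B$ has at most $s$ nonzero rows. Markov's inequality therefore gives, with probability at least $1-\delta/(k+1)$,
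\begin{equation}\label{eq:step}
\|B^\T\hat v-\mu\|\le\eta+\frac{C_0\sigma}{\sqrt n},\qquad
\|\hat v\|^2\le C_0\sigma^2\Big\{1+\frac dn\exp\Big(-\frac{n\eta^2}{C_0s\sigma^2}\Big)\Big\},
\end{equation}
where $C_0=C_0(r,k,\delta)\ge1$. With the same probability, the root average is within $C_0\sigma/\sqrt n$ of its conditional mean. We work on the intersection of these events.

Define constants recursively by $\Gamma_b=2C_0(j+1)!\prod_i\Gamma_{b_i}$. Put
\[
c_*=\eta^2/(C_0\max_b\Gamma_b),\qquad A=(d/n)e^{-c_*n/s}.
\]
If $A\le1$, induction with \eqref{eq:step} gives $\|\hat v_b\|^2\le\Gamma_b$ for all $b$. If $A>1$, then $d/n\ge A>1$. In that case leaves satisfy $\|\hat v\|^2\le2C_0A$, and other vertices satisfy $\|\hat v\|^2\le2C_0\sigma^2d/n$. Induction gives $\|\hat v_b\|^2\le CA(d/n)^{|b|-1}$. The tree has at most $k$ nonroot vertices. So in both cases, at every vertex,
\[
\sigma^2/n\le C\big(n^{-1}+d^kn^{-k-1}e^{-c_*n/s}\big),
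\]
with $C$ independent of $\eta$.

Let $n\ge Ln_k$ with $L\ge\max\{1,(k+1)/c_*\}$, and put $u=d^{k/(k+1)}/s$. Then
\[
n\exp\{c_*n/((k+1)s)\}\ge Ls(1+u)\log(1+u)\ge Ld^{k/(k+1)}.
\]
Hence $\sigma^2/n\le C/L$. The forms $T_{j,\lambda}$ have operator norm at most $\sqrt{j!}$. By multilinearity and the first part of \eqref{eq:step}, all the errors $\|B^\T\hat v_b-v_b\|$, and then $|\hat\tau-\tau(K)|$, are at most $C(\eta+L^{-1/2})$ for $\eta\le1$. Choose $\eta$ small and then $L$ large. \qed

\subsection{Proof of Lemma \ref{lem:scan}}

The law of $(A^\T X,Y)$ is $K^{A^\T B}\in\cO(K)$, and it equals $K$ at $A=B$. Let $\Xi=\max_{A\in\cB}\dist(\hat K_A,K^{A^\T B})$. Apply Gaussian symmetrization and the Sudakov--Fernique comparison to each function in the definition of $\dist$. With independent $g_i\sim\gamma_r$, this gives
\[
\E\Xi\le\frac C{\sqrt n}+\frac Cn\E\max_{A\in\cB}\sum_{i\le n}g_i^\T A^\T X_i\le C_r\sqrt{\frac{s\log(ed/s)}n}\le C_r'\sqrt{\frac{n_\infty}n}.
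\]
The middle step is the Gaussian width bound for $s$-sparse unit vectors. Both assertions about $\hat W$ follow from the triangle inequality, with
\[
\varepsilon_K=\min_{H\in\cH}\{\dist(H,\cO(K))+\dist(K,\cO(H))\}.
\]

It remains to show that $\varepsilon_K=0$ forces $K\in\cH$. By compactness, $\varepsilon_K=0$ gives $K=H^R$ and $H=K^{R'}$ for some $H\in\cH$ and contractions $R,R'$. For $T=T_{j,\lambda}$ with $j\ge1$,
\[
\|T(K)\|=\|R^{\otimes j}T(H)\|\le\|(R\otimes I^{\otimes(j-1)})T(H)\|\le\|T(H)\|\le\|T(K)\|.
\]
So the positive semidefinite matrix $I-R^\T R$ annihilates the span $S$ of all vectors $T(H)[u_1,\ldots,u_{j-1},\cdot\,]$. Extend $R|_S$ to an orthogonal map $O$. By symmetry $T(H)\in S^{\otimes j}$, so $K$ and $H^O$ have the same tensors. Thus $K=H^O\in\cH$. \qed

\subsection{Proof of Theorem \ref{thm:tensor}}

Fix $0<t<1$. Given $\theta$, let $\xi_1,\xi_2,\ldots$ be independent with density $p_\theta^t$, and let $\cF_m=\sigma(\xi_1,\ldots,\xi_m)$. Define
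\[
\psi_i=\frac{p^1_\theta(\xi_i)-p^0_\theta(\xi_i)}{p^t_\theta(\xi_i)},\qquad
S_m=\E[\psi_1+\cdots+\psi_m\mid\cF_m],\qquad I_m=\E S_m^2.
\]
The $\psi_i$ are bounded, and $S_m$ is the score of $\M^m_t$ with respect to $t$. Since $\E[\psi_m\mid\theta,\cF_{m-1}]=0$, the sequence $S_m$ is a martingale and $\E[S_{m-1}\psi_m]=0$.

Let $U_m=\E[\psi_m\mid\cF_m]$. By Bayes' formula, $U_m=(\langle p^1_\theta\rangle-\langle p^0_\theta\rangle)(\xi_m)/\langle p^t_\theta\rangle(\xi_m)$, with the posterior taken given $\cF_{m-1}$. As $p^t_\theta\ge t(1-t)(p^0_\theta+p^1_\theta)$, we get
\[
\E U_m^2\le a:=\frac{\Delta}{t(1-t)},\qquad m\le2n.
\]
By exchangeability and the Cauchy--Schwarz inequality,
\[
I_m=m\E[S_m\psi_m]=m\E[(S_m-S_{m-1})U_m]\le m\sqrt{a(I_m-I_{m-1})}.
\]
Suppose $I_n>0$. For $n<m\le2n$ we then have
\[
\frac1{I_{m-1}}-\frac1{I_m}\ge\frac{I_m-I_{m-1}}{I_m^2}\ge\frac1{4n^2a}.
\]
Summing gives $I_n\le4na$, which also holds if $I_n=0$. Therefore
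\[
\TV(\M^n_0,\M^n_1)\le\frac12\int_0^1\E|S_n|\,dt\le\sqrt{n\Delta}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\sqrt{n\Delta}.\eqno\qed
\]

\subsection{Three auxiliary facts}

First, for $f=\sum_\alpha f_\alpha(y)h_\alpha(z)$, orthogonality of Hermite polynomials and disjointness of the blocks give
\begin{equation}\label{eq:kappa}
\int f_Bf_{B'}\,dQ=\kappa_f(q):=\sum_\alpha\|f_\alpha\|^2q^\alpha .
\end{equation}

Second, let $F$ be the density of $\M^m_\ell$, let $F_0>0$ be any probability density, and let $g(B,B')\ge0$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:cm}
\big(\E\langle\sqrt g\rangle_m\big)^2\le\int\frac{F^2\langle g\rangle_m}{F_0}\,dQ^m=\int\frac{\E_{\rm pr}[\,g\prod_{i\le m}\ell_B(\xi_i)\ell_{B'}(\xi_i)]}{F_0}\,dQ^m .
\end{equation}
Here $\E_{\rm pr}$ averages over independent prior draws $B,B'$.

Third, for $0<u\le1$,
\begin{equation}\label{eq:prior}
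\E_{\rm pr}e^{N(u)|q_l|}\le2e^{uN(u)/2},\qquad \E_{\rm pr}e^{n_\infty q_l^2/4}\le3 .
\end{equation}
To prove this, note that $sq_l$ is a sum of a hypergeometric number of independent signs. Sampling without replacement is dominated in the convex order by sampling with replacement (Hoeffding, 1963). Hence $\log\E_{\rm pr}e^{xq_l}\le(s^2/d)\{\cosh(x/s)-1\}$. For $|t|\le1$ and $v=ud/s$,
\[
\cosh(t\log(1+v))-1\le\frac{t^2v^2}{2(1+v)}\le\frac{t^2v}2\log(1+v).
\]
Thus $\E_{\rm pr}e^{tN(u)q_l}\le e^{t^2uN(u)/2}$, which gives the first bound. Taking $u=1$ gives $\P_{\rm pr}(|q_l|\ge t)\le2e^{-n_\infty t^2/2}$, and integrating gives the second.

\subsection{Proof of Lemma \ref{lem:one}}

We may assume $2n\le n_k/(2M)$, as otherwise the claim is trivial. Let $\ell_t=(1-t)\ell_0+t\ell_1$ and $m<2n$. We have $0\le\kappa_{\ell_t}(q)\le1+M|q|$. By \eqref{eq:cm} with $F_0=1$, and by \eqref{eq:prior},
\[
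\E\langle e^{n_k|q|/4}\rangle_m\le\big(\E_{\rm pr}e^{n_k|q|}\big)^{1/2}\le\sqrt2\,e^{n_k\rho/4}.
\]
Hence, by \eqref{eq:N}, $\E\langle|q|^k\rangle_m\le C(\rho^k+n_k^{-k})\le C/n_k$.

Condition on the $m$ observations and put $\bar h_j(x)=\langle h_j(\beta^\T x)\rangle$. The two predictive densities are
\[
L_a=1+\sum_{1\le j<k}\zeta_j(y)\bar h_j(x)+R_a(x,y),\qquad a=0,1,
\]
where $\|\bar h_j\|^2=\langle q^j\rangle$ and $\|R_a\|^2\le M\langle|q|^k\rangle$ by \eqref{eq:kappa}. Pointwise,
\[
\frac{(L_1-L_0)^2}{L_0+L_1}\le(R_1-R_0)^2+\one(L_0+L_1<1).
\]
If $L_0+L_1<1$, then $|R_0+R_1|/2$ or one of the $|\zeta_j\bar h_j|$ exceeds $1/(2k)$. Use Markov's inequality with exponent $2$ for the former and $2k/j$ for the latter. Hypercontractivity gives
\[
\int|\zeta_j\bar h_j|^{2k/j}dQ\le C\langle q^j\rangle^{k/j}\le C\langle|q|^k\rangle.
\]
Thus $\Delta_m(t)\le C\E\langle|q|^k\rangle_m\le C/n_k$, and Theorem \ref{thm:tensor} applies. \qed

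\subsection{Proof of Lemma \ref{lem:pos}}

For each Borel set $S\subset\R$ with $\gamma(S)\ge\delta$ there is a function $\varphi_S$ supported on $S$ with
\[
|\varphi_S|\le C_\delta,\qquad\int u^j\varphi_S\,d\gamma=\int u^j\,d\gamma\quad(0\le j<k).
\]
Indeed, take $\varphi_S=\one_S(u)e^{-u^2}P(u)$ and solve for the polynomial $P$ of degree below $k$. The matrices $(\int fu^{i+j}e^{-u^2}d\gamma)_{i,j<k}$, with $0\le f\le1$ and $\int f\,d\gamma\ge\delta$, are positive definite. They form a compact set by weak compactness in $L^2(\gamma)$, so their inverses are uniformly bounded.

We construct bounded kernels $\ell^{(0)}=\ell,\ell^{(1)},\ldots,\ell^{(r)}$. Suppose $\ell^{(l-1)}\ge c\one_A$, where $A$ is a set of points $(z_l,\ldots,z_r,y)$ whose section at each $y$ has Gaussian measure at least $2\delta$. For $l=1$ this holds with $A=\{\ell\ge1/2\}$ and $2\delta=1/(2\sup\ell)$. Let $S=S(z_{l+1},\ldots,z_r,y)$ be the section of $A$ in the variable $z_l$, and let $A'=\{\gamma(S)\ge\delta\}$. Each $y$-section of $A'$ has measure at least $\delta$. Set
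\[
\ell^{(l)}=\ell^{(l-1)}+(c/C_\delta)\one_{A'}\{1-\varphi_S(z_l)\}\ge(c/C_\delta)\one_{A'} .
\]
This continues the induction. For $l=r$, the set $A'$ contains every $y$, so $\tilde\ell=\ell^{(r)}$ is bounded below. With the other variables fixed, the added term is orthogonal to all polynomials in $z_l$ of degree below $k$. Hence each $\ell^{(l)}$ is a kernel with the required coefficients.

To compare consecutive mixtures, condition on $\beta_j$ for $j\ne l$. Regard $y$ and all blocks other than the $l$-th as the response. Its law is the same in both models, because
\[
\ell_-:=\int\ell^{(l)}d\gamma(z_l)=\int\ell^{(l-1)}d\gamma(z_l).
\]
The one-index kernels $\ell^{(l-1)}/\ell_-$ and $\ell^{(l)}/\ell_-$ share their coefficients below order $k$. Their squared norms are at most $\sup\ell^{(l-1)}$ and $\sup\ell^{(l)}$. Their coefficients are conditional expectations of $h_j(Z_l)$, where $Z_l$ has a bounded density with respect to $\gamma$, so they are bounded in $L^{2k}$. Lemma \ref{lem:one}, convexity of total variation and the triangle inequality finish the proof. \qed

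\subsection{Proof of Lemma \ref{lem:align}}

One-vertex trees show that the response marginals agree. Rotate $H$ as in \eqref{eq:gram}. Then choose common coordinates in which each $V_w$ with $w\le k/2$ is spanned by an initial segment of $e_1,\ldots,e_r$. Call $l$ \emph{light} if $e_l$ lies in one of these spaces, and let $w_l$ be the least such $w$. Otherwise put $w_l=(k+1)/2$. For light $l$, the vector $e_l$ is the same combination of vectors $v_b$ with $|b|\le w_l$ under both laws.

Let $e^\alpha$ list each $e_l$ exactly $\alpha_l$ times. Then $T_{|\alpha|,\lambda}[e^\alpha]$ is a fixed positive multiple of $\E[Y^\lambda\zeta_\alpha(Y)]$. As $\lambda$ varies, these numbers determine $\zeta_\alpha$.

For (ii), put $\alpha'=\alpha-e_l$. Then $w(\alpha')<w_l-1\le(k-1)/2$. So $\alpha'$ involves only light coordinates, and $w':=w(\alpha')+1$ is an integer with $w'<w_l$ and $w'\le k/2$. By \eqref{eq:rec}, $T_{|\alpha|,\lambda}[e^{\alpha'},\cdot\,]\in V_{w'}$ under either law. This space is orthogonal to $e_l$, so $\zeta_\alpha=0$.

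For (i), if $\alpha$ involves a coordinate $l$ that is not light, then $2w_l-1=k$ and (ii) applies. Otherwise $T_{|\alpha|,\lambda}[e^\alpha]$ is, under both laws, the same combination of values of trees with at most $w(\alpha)<k$ edges. \qed

\subsection{Proof of Lemma \ref{lem:overlap}}

We use induction on $l$, simultaneously over all kernels satisfying the hypotheses. Let $\bar\ell$ be $\ell$ with $z_l,\ldots,z_r$ integrated out, so that $\bar\ell=1$ when $l=1$. It satisfies the same hypotheses. Put $f=\ell-\bar\ell$ and $\bar q=\max_{j\ge l}|q_j|$.

\emph{Step 1: a bound on $\kappa_f$.} Consider a nonzero coefficient $f_\alpha$. If $\alpha_l+\cdots+\alpha_r\ge2$, then $|q^\alpha|\le\bar q^2$. Otherwise $\alpha=\alpha'+e_j$ with $j\ge l$ and $\alpha'$ supported below $l$. Property (ii) gives $w(\alpha')\ge w_j-1\ge w_l-1$. If $q^{\alpha'}$ has more than $k$ factors, keep only $k$ of them; their weight is still at least $w_l-1$. Expanding $|q_i|\le\rho^{w_i}+\tilde q_i$ gives
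\[
|q^{\alpha'}|\le\rho^{w_l-1}+C\sum_{i<l}\tilde q_i.
\]
By \eqref{eq:N} and $2\bar q\tilde q_i\le\bar q^2+\tilde q_i^2$,
\begin{equation}\label{eq:Theta}
n_k|\kappa_f(q)|\le C\Theta,\qquad\Theta:=N_l\bar q+n_k\bar q^2+n_k\sum_{i<l}\tilde q_i^2 .
\end{equation}

\emph{Step 2: a change of measure.} For small $\varepsilon>0$ let $g=\cosh(\varepsilon N_lq_l)\exp(\varepsilon n_kq_l^2)$. This is a power series in $q_l$ with nonnegative coefficients, so it is a positive semidefinite function of $(B,B')$. Apply \eqref{eq:cm} with $F_0$ the density of $\M^m_{\bar\ell}$, and expand
\[
\prod_{i\le m}\ell_B(\xi_i)=\sum_{S\subset\{1,\ldots,m\}}F_{S,B},\qquad F_{S,B}=\prod_{i\in S}f_B(\xi_i)\prod_{i\notin S}\bar\ell_B(\xi_i).
\]
If $S\ne S'$, then $\int F_{S,B}F_{S',B'}/F_0\,dQ^m=0$. To see this, take $i$ in the symmetric difference and integrate over blocks $l,\ldots,r$ of $\xi_i$. Only one factor depends on these blocks, and it integrates to zero.

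For $S=S'$, the numerator $\E_{\rm pr}[gF_{S,B}F_{S,B'}]$ is pointwise nonnegative. Moreover $F_0\ge c_0^{|S|}G_S$, where $G_S$ is the $\bar\ell$-mixture density of the observations outside $S$. We may therefore replace $F_0$ by this lower bound and integrate the observations in $S$ using \eqref{eq:kappa}. This gives
\[
\big(\E\langle\sqrt g\rangle_m\big)^2\le\sum_{j=0}^m\binom mjc_0^{-j}\,\bar\E\langle g\,\kappa_f^j\rangle_{m-j},
\]
where $\bar\E\langle\cdot\rangle$ refers to the model $\bar\ell$. By \eqref{eq:Theta} and $\Theta^j/j!\le\varepsilon^{-j}e^{\varepsilon\Theta}$,
\[
\binom mjc_0^{-j}|\kappa_f|^j\le\Big(\frac{Cm}{\varepsilon n_k}\Big)^je^{\varepsilon\Theta}\le2^{-j}e^{\varepsilon\Theta}
\]
once $m\le cn_k$ with $c$ small. Hence
\begin{equation}\label{eq:red}
\big(\E\langle\sqrt g\rangle_m\big)^2\le2\max_{m'\le m}\bar\E\langle ge^{\varepsilon\Theta}\rangle_{m'} .
\end{equation}

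\emph{Step 3: closing the induction.} Under $\bar\ell$, the overlaps $q_l,\ldots,q_r$ follow the prior and are independent of the data and the other overlaps. For small $\varepsilon\le1/16$, the induction hypothesis for $\bar\ell$ and H\"older's inequality give $\bar\E\langle\exp(\varepsilon n_k\sum_{i<l}\tilde q_i^2)\rangle_{m'}\le C$. So the right side of \eqref{eq:red} is at most
\[
C\E_{\rm pr}e^{2\varepsilon N_l\bar q+2\varepsilon n_k\bar q^2}\le C\big(\E_{\rm pr}e^{N_l\bar q}\big)^{2\varepsilon}\big(\E_{\rm pr}e^{n_\infty\bar q^2/4}\big)^{1/2}\le C\exp(\varepsilon N_l\rho^{w_l}),
\]
by the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:prior}. Since $\cosh x\ge e^{|x|}/2$, it follows that
\[
\E\Big\langle\exp\Big[\frac\varepsilon2\big\{N_l(|q_l|-\rho^{w_l})+n_kq_l^2\big\}\Big]\Big\rangle_m\le C.
\]
Splitting according to whether $|q_l|>\rho^{w_l}$ proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

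We may assume $n\le cn_k$ for a small constant $c$.

Let $k<\infty$. Rotate as in Lemma \ref{lem:align}, and replace the two kernels by their positive versions $\ell_0,\ell_1$ from Lemma \ref{lem:pos}. This costs $C\sqrt{n/n_k}$. Properties (i) and (ii) are preserved, since they concern only $|\alpha|\le w(\alpha)<k$. Every convex combination $\ell_t$ satisfies the hypotheses of Lemma \ref{lem:overlap} with the same constants. By positivity, \eqref{eq:kappa} and (i),
\[
\Delta_m(t)\le C\,\E\langle\kappa_{\ell_1-\ell_0}\rangle_m\le C\sup_{w(\alpha)\ge k}\E\langle|q^\alpha|\rangle_m .
\]
By discarding factors we may assume $|\alpha|\le k$. Expand $\prod_l(\rho^{w_l}+\tilde q_l)^{\alpha_l}$ and use Lemma \ref{lem:overlap} and \eqref{eq:N}.
\begin{itemize}
\item The term with no factor $\tilde q_l$ is at most $\rho^k\le1/n_k$.
\item A term with exactly one such factor has mean at most $C\rho^{k-w_l}/N_l\le C\rho^{w_l-1}/N_l\le C/n_k$, because $w_l\le(k+1)/2$.
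\item Every other term is at most $\max_l\tilde q_l^2$, whose mean is at most $C/n_k$.
\end{itemize}
So $\Delta\le C/n_k$, and Theorem \ref{thm:tensor} applies.

Now let $k=\infty$. Rotate so that all branch vectors agree and span the first $r'$ coordinates. As in Lemma \ref{lem:align}, the coefficients with $\alpha$ supported on these coordinates agree, and those with $\sum_{l>r'}\alpha_l=1$ vanish. Thus the two kernels have the same marginal $\bar\ell$ in $(z_1,\ldots,z_{r'},y)$, and under both laws
\[
\E[Z_l\mid Z_1,\ldots,Z_{r'},Y]=0,\qquad l>r'.
\]
Let $\ell\le M$ be either kernel. Condition on $\beta_1,\ldots,\beta_{r'}$, and regard their blocks as part of the response. The conditional kernel $\ell/\bar\ell$ has squared norm at most $M$ and no linear terms. By \eqref{eq:kappa}, \eqref{eq:prior} and Jensen's inequality, the conditional $\chi^2$ divergence of $\M^n_\ell$ from $\M^n_{\bar\ell}$ satisfies
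\[
1+\chi^2\le\E_{\rm pr}\Big(1+M\sum_{l>r'}q_l^2\Big)^n\le3^{4rMn/n_\infty}\qquad\text{if }4Mn\le n_\infty .
\]
So both mixtures are within $C\sqrt{n/n_\infty}$ of $\M^n_{\bar\ell}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(1) Under the null, subtest $(k,i)$ rejects with probability at most $\delta_{k,i}$. So the size is at most $\alpha_0$.

Suppose $k=k(K,\cH)<\infty$. Consider the set of $H\in\cH$ with $|\tau(H)-\tau(K)|\le2/i$ for all trees with at most $k$ edges and labels at most $i$. These compact sets decrease in $i$ and have empty intersection. Hence they are empty for large $i$, and subtest $(k,i)$ then rejects whenever its estimates are accurate. If $k=\infty$, Lemma \ref{lem:scan} gives the same conclusion once $2/i<\varepsilon_K$. In either case take $i$ so large that also $\delta_{k,i}\le\delta$, and put $C=C_{k,i}$.

(2) The upper bound follows from (1). If $k=0$, the lower bound holds because $n^*\ge1\ge n_0$. If $k\ge1$, choose a bounded $H\in\cH$ with $k(K,H)=k$. This is possible under {\bf (A2)}: in the finitely valued case, any maximizer has the same response marginal as $K$ and is therefore bounded.

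Rotations do not change the testing problem, since $P_{K^O,B}=P_{K,BO}$ and $BO\in\cB$. Our prior is supported on $\cB$, and the coordinates outside the blocks are independent noise. A test with both errors at most $1/4$ thus forces $\TV(\M^n_K,\M^n_H)\ge1/2$. Proposition \ref{prop:lower} gives $n\ge cn_k$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
\item Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. and Wang, Y. (2019). Minimax rate of testing in sparse linear regression. \emph{Autom. Remote Control} 80.
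\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J. Econometrics} 35.
\item Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. \emph{Electron. J. Stat.} 11. arXiv:1509.07158.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
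\item Jankov\'a, J., Shah, R., B\"uhlmann, P. and Samworth, R. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{J. R. Stat. Soc. B} 82.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Lee, S., Linton, O. and Whang, Y.-J. (2009). Testing for stochastic monotonicity. \emph{Econometrica} 77.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\item Montanari, A. and Wein, A. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv preprint.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Rush, C., Skerman, F., Wein, A. and Yang, D. (2023). Is it easier to count communities than find them? \emph{ITCS}.
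\item Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
\item Stute, W. and Zhu, L.-X. (2005). Nonparametric checks for single-index models. \emph{Ann. Statist.} 33.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\end{list}

\end{document}
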